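\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand\RR{\mathbb{R}}
\newcommand{\zzz}{\mathbf{z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hp}{H_{\parallel}}
\newcommand{\Hn}{H_{\!\bot}}
\newcommand{\tb}{\widetilde\beta}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Minimal time for the two-link magneto-elastic micro-swimmer]{\bf Asymptotics of the Minimal Time of Local Controllability for the Two-Link Magneto-Elastic Micro-Swimmer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Giraldi, Lissy, Moreau and Pomet proved that the planar two-link magneto-elastic swimmer is not small-time locally controllable at its straight position. We quantify this failure through the minimal time $T^*(q)$ of local controllability with fields bounded by $q$, in the sup-norm or the Euclidean norm, the orientation being counted modulo $2\pi$. The links may be unequal. We assume a nonzero total magnetization and two non-degeneracy conditions; for equal links these are the hypotheses of their theorem.

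Below a critical field $|\gamma|$, the obstruction persists for all times, as long as the swimmer is nearly straight and its orientation stays in an arc shorter than $\pi$. As $q\to0$, we prove that $T^*(q)=C_1/q+C_0+o(1)$, with explicit constants. At the critical field, $T^*$ either jumps to zero or vanishes like $\sqrt{|\gamma|-q}$. We determine which case occurs and, in the second one, we compute the constant for all but at most one ratio of the magnetizations.
\end{abstract}

\maketitle

\section{Model of the two-link swimmer}

We use the model of \cite[Section II]{GP}; see also \cite{GO}. Link $j$ ($j=1,2$) has length $\ell_j>0$, drag constants $\xi_j,\eta_j>0$ and magnetization $M_j\ne0$, and the joint has stiffness $\kappa>0$. The motion obeys a control system
\begin{equation}\label{sys}
\dot\zzz=\mathbf F_0(\zzz)+\Hp\,\mathbf F_1(\zzz)+\Hn\,\mathbf F_2(\zzz)
\end{equation}
with the following conventions.
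\begin{itemize}
\item In $\zzz=(x,y,\theta,\alpha)$, the point $(x,y)$ is the center of link 2, $\theta\in\RR/2\pi\mathbb Z$ is its direction, and $\alpha\in\RR$ is the angle at the joint. The links have directions $\theta_1=\theta+\alpha$ and $\theta_2=\theta$.
\item The field $H=(\Hn,\Hp)$ is written in the frame of link 2. Its size $\|H\|$ is either the sup-norm, as in \cite{Add}, or the Euclidean norm.
\end{itemize}

We shall need the equations explicitly. Identify the plane with $\mathbb C$. The joint is at $A=x+iy-\frac12\ell_2e^{i\theta}$, and link $j$ consists of the points $A+(-1)^jse^{i\theta_j}$, $0\le s\le\ell_j$. Set
\begin{gather*}
r_j=\eta_j\ell_j^2,\qquad d_j=(\eta_j-\xi_j)\ell_j,\qquad N=\eta_1\ell_1+\eta_2\ell_2,\qquad \Sigma=2N-d_1-d_2,\\
\Xi=d_1e^{2i\theta_1}+d_2e^{2i\theta_2},\qquad G=r_2e^{i\theta_2}-r_1e^{i\theta_1}.
\end{gather*}
The balance of forces, and the balance of torques about $A$ on each link, read
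\begin{equation}\label{balance}
\Sigma\dot A-\Xi\,\overline{\dot A}=-\dot G,\qquad
\tfrac13\eta_j\ell_j^3\,\dot\theta_j+\tfrac12(-1)^jr_j\Im\bigl(e^{-i\theta_j}\dot A\bigr)=\tau_j,
\end{equation}
where the magnetic and elastic torques are
\[
\tau_1=M_1(\Hn\cos\alpha-\Hp\sin\alpha)-\kappa\alpha,\qquad \tau_2=M_2\Hn+\kappa\alpha .
\]
These equations are invariant under translations, under rotations, and under the mirror symmetry that changes the signs of $y$, $\theta$, $\alpha$ and $\Hn$. We study the straight position $\zzz=0$.

Since $|\Xi|<\Sigma$, one can eliminate $\dot A$ and obtain
\begin{equation}\label{angles}
\cR(\alpha)\begin{pmatrix}\dot\theta_1\\ \dot\theta_2\end{pmatrix}=\begin{pmatrix}\tau_1\\ \tau_2\end{pmatrix}.
\end{equation}
The matrix $\cR(\alpha)$ represents the dissipated power, so it is symmetric positive definite. It is analytic and periodic, and it is even by the mirror symmetry. The entries of $\cR(0)$ are
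\[
\cR_{jj}=\frac{\eta_j\ell_j^3}{3}-\frac{r_j^2}{4N},\qquad \cR_{12}=\frac{r_1r_2}{4N}.
\]
Let $R_1,R_2$ be the row sums of $\cR(0)$ and $D$ its determinant, and put
\begin{gather*}
R=R_1+R_2,\qquad a=\frac{\kappa R}{D},\qquad b=\frac{R_2M_1-R_1M_2}{D},\\
M=M_1+M_2,\qquad \mu=\frac{M_1}{M},\qquad \gamma=\frac{\kappa M}{M_1M_2}.
\end{gather*}
Thus $R$ is the rotational drag of the straight swimmer and $1/a$ is the relaxation time of the joint. Our standing assumption is
\begin{equation}\label{hyp}
d_1r_2+d_2r_1\neq0,\qquad b\neq0,\qquad M\neq0 .
\end{equation}
The first two conditions follow from \cite[Assumption III.2]{GP}. For equal links ($\ell_j=\ell$, $\xi_j=\xi$, $\eta_j=\eta$) one has
\[
R_1=R_2=\frac{\eta\ell^3}{3},\qquad D=\frac{\eta^2\ell^6}{36},\qquad a=\frac{24\kappa}{\eta\ell^3},\qquad b=\frac{12(M_1-M_2)}{\eta\ell^3},
\]
and \eqref{hyp} becomes $\xi\ne\eta$, $M_1\neq\pm M_2$. This is the hypothesis of the main theorem of \cite{Add}.

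\section{Local controllability under a bound on the field}

A \emph{$q$-trajectory} is a solution of \eqref{sys} whose measurable control satisfies $\|H(t)\|\le q$ almost everywhere. A \emph{$q$-loop} is a $q$-trajectory that starts and ends at $0$. A loop is \emph{regular} if the linearized system along it is controllable.

\begin{mydef}[Minimal time]
For $q>0$, let $T^*(q)\in[0,+\infty]$ be the infimum of the times $T>0$ with the following property: there is a neighborhood of $0$ in which any state can be steered to any other by a $q$-trajectory of duration $T$.
\end{mydef}

The property holds for all $T>T^*(q)$, because one may begin by applying the zero field. The function $T^*$ is nonincreasing. The notion STLC($q$) of \cite{Add} means that $T^*(q')=0$ for all $q'>q$, and small-time local controllability (STLC) means that $T^*\equiv0$.

The next lemma bounds $T^*$ from both sides by durations of loops. Part (i) is Coron's return method \cite[Chapter 6]{Coron}, used in \cite{GP}. Part (ii) is a variant of the loop argument of \cite{Add} that does not double the time.

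\begin{lem}[Loops]\label{loops}
\begin{enumerate}
\item[(i)] If there is a regular $q'$-loop of duration $T$ with $q'<q$, then $T^*(q)\le T$.
\item[(ii)] Let $\Omega$ be an open neighborhood of $0$. Suppose that some states $\zzz_n\to0$ cannot be reached from $0$ by $q$-trajectories contained in $\Omega$. Then, for each $T>T^*(q)$, some $q$-loop of duration $T$ leaves $\Omega$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) At the control of the loop, the end-point map is a submersion on $L^\infty$. By the implicit function theorem, any two states close to $0$ are joined in time $T$ by a control within $q-q'$ of that one.

(ii) For large $n$, a $q$-trajectory of duration $T$ goes from $0$ to $\zzz_n$, and it leaves $\Omega$. The system is affine in the control, the control set is compact and convex, and the vector fields grow at most linearly. Hence a subsequence converges uniformly to a $q$-trajectory. The limit is a loop and leaves $\Omega$.
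\end{proof}

\section{Complements to the small-time results}

\subsection{Statements}

In terms of $T^*$, the results of \cite{GP,Add} are as follows.

\begin{prop}[\cite{GP,Add}]
For equal links satisfying \eqref{hyp} and for the sup-norm, $T^*(q)=0$ if $q>2|\gamma|$, and $T^*(q)>0$ for some $q>0$.
\end{prop}

Moreau \cite{Moreau} later obtained STLC around a constant longitudinal field of modulus $|\gamma|$, which lowers $2|\gamma|$ to $|\gamma|$. It is shown in \cite{GLMP} that STLC fails around every other constant longitudinal field. These works single out the value $|\gamma|$, but they only concern small times. We describe what happens below this value when the time is not small.

Call $q>0$ \emph{subcritical} if $q<|\gamma|$, or if $q=|\gamma|$ and either the norm is Euclidean or $\mu\le1/3$. Set
\[
\Omega(\vartheta,\bar\alpha)=\{\zzz:\ |\theta|<\vartheta,\ |\alpha|<\bar\alpha\},\qquad
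\sigma=-\operatorname{sgn}\bigl((d_1r_2+d_2r_1)Mb\bigr).
\]
Our first result removes the restriction on time.

\begin{thm}[Obstruction for all times]\label{th-barrier}
Assume \eqref{hyp}. Let $q$ be subcritical and $0<\vartheta<\pi/2$. There is $\bar\alpha>0$ such that, among the $q$-trajectories of any duration contained in $\Omega(\vartheta,\bar\alpha)$, only the constant ones are closed, and none goes from $0$ to a state $(x,0,0,0)$ with $\sigma x<0$.

The angle $\pi/2$ is optimal: if $\vartheta>\pi/2$, then $\Omega(\vartheta,\bar\alpha)$ contains a nonconstant $q$-loop for all $q>0$ and $\bar\alpha>0$.
\end{thm}

The main result gives $T^*$ for weak fields, up to an error that tends to zero. Let $\nu=1$ for the sup-norm and $\nu=0$ for the Euclidean norm, and define
\begin{gather*}
p_0=\frac{\mu Rb}{M},\qquad p_1=\frac{\mu RR_2}{D},\\
J(\lambda)=2\ln2+2(1-\ln2)\lambda-\nu\int_0^{2\pi}|p_0+\lambda p_1\cos s|\,\dd s,\qquad J^*=\max_{0\le\lambda\le1}J(\lambda).
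\end{gather*}

\begin{thm}[Weak fields]\label{th-weak}
Assume \eqref{hyp}. Then $T^*(q)$ is finite for every $q>0$, and
\[
T^*(q)=\frac{2\pi R}{|M_1+M_2|\,q}+\frac{J^*}{a}+o(1)\qquad\text{as }q\to0 .
\]
\end{thm}

The first term is the time that the field needs to turn a rigid straight swimmer through a full revolution. It matters here that $\theta$ is counted modulo $2\pi$, as in \cite{GP}. For equal links, $p_0=8\mu(2\mu-1)$ and $p_1=8\mu$. For the Euclidean norm $J^*=2$, so that equal links give
\[
T^*(q)=\frac{4\pi\eta\ell^3}{3|M_1+M_2|\,q}+\frac{\eta\ell^3}{12\kappa}+o(1).
\]

The last result describes how $T^*$ reaches zero. It involves the number
\begin{equation}\label{chi}
\chi=\frac{2d_1r_2-d_2r_1+2d_1d_2(r_1-r_2)/N}{d_1r_2+d_2r_1}-\frac{M_1\cR_{12}-M_2\cR_{11}}{M_1R_2-M_2R_1}.
\end{equation}
Since $D\ne0$, the second fraction is a nonconstant homographic function of $M_1/M_2$. For given lengths and drag constants, $\chi$ therefore vanishes for at most one ratio $M_1/M_2$. For equal links, $\chi=M/(8(M_1-M_2))\neq0$.

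\begin{thm}[Critical field]\label{th-crit}
Assume \eqref{hyp}. Then $T^*(q)>0$ for $q<|\gamma|$ and $T^*(q)=0$ for $q>|\gamma|$. At $|\gamma|$ the following alternative holds.
\begin{enumerate}
\item[(i)] If the norm is Euclidean, or if $\mu\le1/3$, then $T^*(|\gamma|)>0$. Thus $T^*$ jumps at $|\gamma|$.
\item[(ii)] If the norm is the sup-norm and $\mu>1/3$, then $T^*(q)$ lies between two positive multiples of $\sqrt{|\gamma|-q}$ as $q\uparrow|\gamma|$. If moreover $\chi\neq0$, which is always the case for equal links, then
\[
T^*(q)\sim\frac1{|b\gamma|}\sqrt{\frac{60}{3\mu-1}\Bigl(1-\frac q{|\gamma|}\Bigr)}\qquad\text{as }q\uparrow|\gamma| .
\]
\end{enumerate}
\end{thm}

The vanishing of $T^*$ above $|\gamma|$ is essentially the result of \cite{Moreau}. We include a short proof under \eqref{hyp}.

\subsection{A normal form}

The proofs rest on exact coordinates in which the swimmer moves like a car. Define
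\begin{equation}\label{g}
g(\alpha)=\frac{\alpha\,(1-\mu+\mu\cos\alpha)}{\sin\alpha}=1-\frac{3\mu-1}{6}\,\alpha^2+\OO(\alpha^4).
\end{equation}

\begin{lem}\label{normal}
On a strip $\{|\alpha|<\alpha_1\}$ there are analytic coordinates $(w,\psi,\alpha)$, with $w\in\mathbb C$, in which \eqref{sys} reads
\begin{align}
\dot\alpha&=b\Hn-a\alpha-\frac{R_2M_1}{D}\,\alpha\Hp+\OO\bigl(\alpha^2(|\alpha|+\|H\|)\bigr),\label{N1}\\
\dot\psi&=\Gamma(\alpha)\,h,\qquad\text{where } h=g(\alpha)+\Hp/\gamma,\label{N2}\\
\dot w&=K(\alpha)e^{i\psi}\dot\psi .\label{N3}
\end{align}
Here $\psi=\theta-m(\alpha)$ with $m$ odd, and $w=x+iy$ when $\theta=\alpha=0$. The function $\Gamma$ is odd with $\Gamma'(0)=\kappa M/(Db)$, and
\[
K(\alpha)=k\alpha\bigl(1+\tfrac i2\chi\alpha+\OO(\alpha^2)\bigr),\qquad k\in\RR,\qquad \operatorname{sgn}\bigl(k\Gamma'(0)\bigr)=\sigma .
\]
There is a second system of coordinates with the same properties, except that
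\begin{equation}\label{hbis}
h=\frac{\alpha}{2\sin(\alpha/2)}+\frac{\Hp\cos(\alpha/2)+\Hn\sin(\alpha/2)}{\gamma}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{angles}, $\dot\alpha$ is a combination of $\tau_1$ and $\tau_2$ whose coefficients are even in $\alpha$ and equal $R_2/D$ and $-R_1/D$ at $\alpha=0$. This gives \eqref{N1}.

Next, $\Hn$ cancels in the combination
\[
M_1\cos\alpha\;\tau_2-M_2\tau_1=\kappa M\sin\alpha\;\bigl(g(\alpha)+\Hp/\gamma\bigr).
\]
By \eqref{angles}, the left-hand side equals $P(\alpha)\dot\theta+Q(\alpha)\dot\alpha$, where $P$ and $Q$ are even, $P(0)=Db\neq0$ and $Q(0)=M_1\cR_{12}-M_2\cR_{11}$. Taking $m=-\int_0^\alpha Q/P$ and $\Gamma=\kappa M\sin\alpha/P$ yields \eqref{N2}. For the second system of coordinates, start instead from $M_1\tau_2-M_2\tau_1=2\kappa M\sin(\alpha/2)\,h$, with $h$ given by \eqref{hbis}. The values $P(0)$ and $Q(0)$ are unchanged.

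By \eqref{balance}, $\dot A$ is the value on the angular velocity of the one-form
\[
\varpi=-\frac{\Sigma\,\dd G+\Xi\,\dd\overline G}{\Delta(\alpha)},\qquad \Delta=\Sigma^2-|\Xi|^2 .
\]
Rotation invariance lets us write $\varpi=e^{i\psi}(c_1(\alpha)\dd\psi+c_2(\alpha)\dd\alpha)$. Define $C(\alpha)$ by $C'=c_2$ and $iC(0)=c_1(0)$, and let $w$ be $A-e^{i\psi}C(\alpha)$ plus a suitable constant. Then \eqref{N3} holds with $K=c_1-iC$. Moreover $K(0)=0$ and $\dd\varpi=e^{i\psi}K'(\alpha)\,\dd\alpha\wedge\dd\psi$.

On the other hand, $\dd\varpi=-(\dd\Xi\wedge\dd\overline G+\Delta'\,\dd\alpha\wedge\varpi)/\Delta$, with $\Delta'=4d_1d_2\sin2\alpha$ and
\[
\dd\Xi\wedge\dd\overline G=2e^{i\theta}\bigl(d_1r_2e^{2i\alpha}+d_2r_1e^{-i\alpha}\bigr)\,\dd\alpha\wedge\dd\theta .
\]
Comparing the two expressions,
\[
K'(\alpha)=-\frac{2e^{im(\alpha)}\bigl(d_1r_2e^{2i\alpha}+d_2r_1e^{-i\alpha}\bigr)+4d_1d_2\,c_1(\alpha)\sin2\alpha}{\Delta(\alpha)} .
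\]
Since $c_1(0)=i(r_1-r_2)/(2N)$ and $m'(0)=-Q(0)/P(0)$, we get $K'(\alpha)=k(1+i\chi\alpha+\OO(\alpha^2))$, where $k=-2(d_1r_2+d_2r_1)/\Delta(0)$ and $\chi$ is given by \eqref{chi}.
\end{proof}

We use the first system of coordinates unless stated otherwise. We take $\alpha_1<\pi/2$ so small that neither $K'$ nor the coefficient of $\Hn$ in \eqref{N1} vanishes on the strip. One may then prescribe a Lipschitz function $\alpha(\cdot)$ and a bounded function $\Hp(\cdot)$, and solve \eqref{N1} for $\Hn$. For bounded $\dot\alpha$ and $\Hp$ this gives
\begin{equation}\label{flat}
\Hn=\dot\alpha/b+\OO(\alpha).
\end{equation}

\begin{lem}\label{regular}
Let $\phi=\psi+\arg K'(\alpha)$. A loop is regular if, on some time interval, $0<|\alpha|<\alpha_1$ and $\phi$ is not constant.
\end{lem}

\begin{proof}
If the loop is not regular, a nonvanishing solution $\Lambda(t)$ of the adjoint equation annihilates $\mathbf F_1$ and $\mathbf F_2$ along it. On the given interval, $H\mapsto(\tau_1,\tau_2)$ is an affine bijection. Hence $\mathbf F_1,\mathbf F_2$ span the same plane as
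\[
Y_1=\partial_\alpha,\qquad Y_2=\partial_\psi+K(\alpha)e^{i\psi}\partial_w,
\]
and this plane contains $\mathbf F_0$. So $\Lambda$ annihilates $Y_1$ and $Y_2$. Its $w$-component $\Lambda_w\in\mathbb C$ is therefore nonzero, and it is constant because the equations do not involve $w$. Differentiating $\langle\Lambda,Y_1\rangle=\langle\Lambda,Y_2\rangle=0$ shows that $\dot\psi=\dot\alpha=0$ almost everywhere on the set where
\[
\langle\Lambda,[Y_1,Y_2]\rangle=|K'(\alpha)|\Re(\overline{\Lambda_w}e^{i\phi})\neq0 .
\]
Thus $\dot\phi\,\Re(\overline{\Lambda_w}e^{i\phi})=0$, that is, $\Im(\overline{\Lambda_w}e^{i\phi})$ is constant. By continuity $\phi$ is constant, a contradiction.
\end{proof}

\subsection{The obstruction for all times}

\begin{proof}[Proof of Theorem \ref{th-barrier}]
We first check that $h>0$ whenever $\|H\|\le q$ and $\alpha\neq0$ is small. For $q<|\gamma|$ this follows from $g(0)=1$. For $q=|\gamma|$ and $\mu\le1/3$, it follows from
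\[
g(\alpha)\ge\frac{\alpha(2+\cos\alpha)}{3\sin\alpha}=1+\frac{\alpha^4}{180}+\OO(\alpha^6).
\]
For $q=|\gamma|$ and the Euclidean norm, we use the second system of coordinates, and \eqref{hbis} gives $h\ge\alpha/(2\sin(\alpha/2))-1>0$.

In all cases, \eqref{N2} and \eqref{N3} give
\[
\sigma\Re\dot w=|k\Gamma'(0)|\,\alpha^2h\,\bigl(\cos\theta+\OO(\alpha)\bigr).
\]
For $\bar\alpha$ small, this is positive in $\Omega(\vartheta,\bar\alpha)$ wherever $\alpha\ne0$. So $\sigma\Re w$ is nondecreasing. If it is constant, then $\alpha\equiv0$, and $\psi$ and $w$ are constant as well. This proves the first part.

For the second part we may assume $q<|\gamma|$. Take $\Hp=0$ and prescribe $\alpha$, small in $W^{1,\infty}$; this is admissible by \eqref{flat}. Then $\dot\psi=\Gamma(\alpha)g(\alpha)$ is an odd function of $\alpha$, and two maneuvers are available to the straight swimmer.

A one-signed bump of $\alpha$, of suitable size and length, turns it through any given angle, with $\psi$ varying monotonically.

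The stroke $\alpha=\rho\sin t$, $0\le t\le2\pi$, restores its orientation. This stroke followed by its mirror image translates it along its axis. By the first part, the translation is a positive multiple of $\sigma e^{i\theta}$ for small $\rho>0$. Its length is continuous in $\rho$ and zero for $\rho=0$, so any length can be obtained by repetition.

Now pick $\vartheta'$ with $\pi/2<\vartheta'<\min(\vartheta,\pi)$, and turn successively to the orientations $\vartheta'$, $-\vartheta'$ and $0$. These three directions positively span the plane. Translations inserted after each turn can therefore cancel the total displacement.
\end{proof}

Combining Theorem \ref{th-barrier} with Lemma \ref{loops}(ii), we obtain for subcritical $q$ some $\bar\alpha>0$ such that
\begin{equation}\label{exists}
\text{for each $T>T^*(q)$, some $q$-loop of duration $T$ leaves $\Omega(\pi/4,\bar\alpha)$.}
\end{equation}

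\subsection{Weak fields}

\begin{proof}[Proof of Theorem \ref{th-weak}]
Changing the signs of $M_1$, $M_2$ and $H$ if necessary, we assume $M>0$. Measure time in units of $1/a$, denote derivatives by primes, and set
\[
\eps=\frac{Mq}{Ra},\qquad \alpha=\frac{bq}{a}\,\beta,\qquad w=\frac{kbq}{a}\,Z,\qquad (\Hn,\Hp)=q\,(u,v).
\]
We must show that $aT^*(q)=2\pi/\eps+J^*+o(1)$. One checks that $q/\gamma=\eps(p_1-p_0)$. For bounded $\beta$, Lemma \ref{normal} gives
\begin{align}
\beta'&=u-\beta-\eps p_1v\beta+\OO(\eps^2),\label{E1}\\
\psi'&=\eps\beta\bigl(1+\eps(p_1-p_0)v+\OO(\eps^2)\bigr),\label{E2}\\
Z'&=\beta\bigl(1+i\eps\chi_1\beta+\OO(\eps^2)\bigr)e^{i\psi}\psi',\label{E3}
\end{align}
where $\chi_1$ is a real constant and the remainders are uniform in $t$ and in the control. All trajectories below start at $0$, and $\psi$ is lifted to $\RR$ with $\psi(0)=0$. By \eqref{E1}, $|\beta|\le1+\OO(\eps)$ for all times, so these equations remain valid. Define $\tb$ by
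\[
\tb'=u-\tb,\qquad\tb(0)=0 .
\]
Then $|\tb|<1$ and $\beta-\tb=\OO(\eps)$ for all times. Both bounds on $T^*$ come from the following expansion, whose proof is postponed.

\begin{lem}\label{expansion}
Suppose that $|L-2\pi/\eps|\le C$ and $\int_0^L(1-u)\,\dd t\le C$, and put $X=(\psi(L)-2\pi)/\eps$. Then, with remainders depending only on $C$ and on the swimmer,
\begin{align}
X&=L-\frac{2\pi}{\eps}-\int_0^L\bigl(1-\tb+\eps p_0v\bigr)\,\dd t+\OO(\eps),\label{Xa}\\
X-\frac{Z(L)}{\eps}&=\int_0^L\bigl(\tb(1-\tb)+\eps p_1v\bigr)e^{i\eps t}\,\dd t+\OO(\eps).\label{Xb}
\end{align}
\end{lem}

\smallskip\noindent\emph{Step 1: upper bound.}
Let $\lambda$ maximize $J$ on $[0,1]$, and put $v_0(s)=-\nu\operatorname{sgn}(p_0+\lambda p_1\cos s)$. Since $p_0\ne0$, the function $J$ is differentiable, and
\[
J'(\lambda)=2(1-\ln2)+p_1\int_0^{2\pi}v_0\cos s\,\dd s .
\]
As $J'(0)=2(1-\ln2)>0$, we have $\lambda>0$. Hence $J'(\lambda)\ge0$ and $\lambda J'(\lambda)=J'(\lambda)$, which gives
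\begin{equation}\label{Jstar}
J^*=2\ln2+J'(\lambda)+p_0\int_0^{2\pi}v_0\,\dd s .
\end{equation}
Fix $\delta\in(0,1)$; in this step the remainders $\OO(\eps)$ may depend on $\delta$. Let $n_0$ be the $2\pi$-periodic function equal on $[0,2\pi]$ to
\[
n_0=\delta+\frac{J'(\lambda)}{2\sin\delta}\,\mathbf 1_{[\pi-\delta,\pi+\delta]} .
\]
Since $v_0$ is even and $\int_0^{2\pi}n_0e^{is}\dd s=-J'(\lambda)$,
\begin{equation}\label{closing}
2(1-\ln2)+\int_0^{2\pi}(n_0+p_1v_0)e^{is}\,\dd s=0 .
\end{equation}
For $\zeta=(\zeta_0,\zeta_1,\zeta_2)\in\RR^3$ with $|\zeta|\le\delta/2$, set
\[
n(s)=n_0(s)+\zeta_1\cos s+\zeta_2\sin s>0,\qquad
L_1=\frac{2\pi}{\eps}+\ln2+\int_0^{2\pi}(n_0+p_0v_0)\,\dd s+\zeta_0 .
\]
Apply $(u,v)=(1-\eps n(\eps t),v_0(\eps t))$ on $[0,L_1]$. Then apply $(u,v)=(-1,0)$ until the first time $L$ at which $\beta=0$. These controls are admissible for small $\eps$. The final state depends continuously on $\zeta$, since $\beta$ crosses $0$ transversally.

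On $[0,L_1]$ we have $1-\tb=e^{-t}+\varrho$, where $\varrho'=-\varrho+\eps n(\eps t)$ and $\varrho=\OO(\eps)$. Afterwards $\tb(L_1+t)=2e^{-t}-1+\OO(\eps)$, so that $L=L_1+\ln2+\OO(\eps)$. Lemma \ref{expansion} therefore applies. Moreover
\[
\int_0^L(1-\tb)\,\dd t=\int_0^L(1-u)\,\dd t+\tb(L)=2\ln2+\int_0^{2\pi}n_0\,\dd s+\OO(\eps).
\]
We also need $\int_0^L\tb(1-\tb)e^{i\eps t}\dd t$. On $[0,L_1]$,
\[
\tb(1-\tb)=e^{-t}-e^{-2t}+\varrho+\OO(\eps e^{-t}+\eps^2).
\]
Substituting $\varrho=\eps n(\eps t)-\varrho'$ and integrating by parts, this interval contributes $\frac12+\int_0^{2\pi}ne^{is}\dd s+\OO(\eps)$. The interval $[L_1,L]$ contributes
\[
\int_0^{\ln2}(2e^{-t}-1)(2-2e^{-t})\,\dd t+\OO(\eps)=\tfrac32-2\ln2+\OO(\eps).
\]
With \eqref{closing}, equations \eqref{Xa} and \eqref{Xb} become
\[
X=\zeta_0+\OO(\eps),\qquad X-Z(L)/\eps=\pi(\zeta_1+i\zeta_2)+\OO(\eps).
\]
By Brouwer's theorem, for small $\eps$ there is $\zeta=\OO(\eps)$ such that $X=0$ and $Z(L)=0$. We have found a $q$-loop, and by \eqref{Jstar} its duration is
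\[
L=\frac{2\pi}\eps+J^*+2\pi\delta+J'(\lambda)\Bigl(\frac{\delta}{\sin\delta}-1\Bigr)+\OO(\eps).
\]
It is regular by Lemma \ref{regular}, because $\beta>0$ on $(0,L)$ and $\phi$ increases by $2\pi$.

Carry out this construction with $q-q^3$ in place of $q$, which changes $1/\eps$ by $\OO(q)$, and apply Lemma \ref{loops}(i). Since $\delta$ is arbitrary, $aT^*(q)\le2\pi/\eps+J^*+o(1)$. By monotonicity, $T^*$ is finite everywhere.

\smallskip\noindent\emph{Step 2: short loops make a full turn.}
In view of \eqref{exists} and Step 1, it remains to bound from below the duration $L$ of a nonconstant $q$-loop with $L\le2\pi/\eps+J^*+1$. By \eqref{E2}, $\int_0^L|\psi'|\le2\pi+\OO(\eps)$, so $\psi(L)\in\{0,\pm2\pi\}$.

Suppose that $\psi(L)=0$, and let $[\psi_0-\vartheta,\psi_0+\vartheta]$ be the range of $\psi$. This range is covered at least twice, so $\vartheta\le\pi/2+\OO(\eps)$. Since $\beta\psi'\ge0$, equation \eqref{E3} gives
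\[
0=\Re\bigl(e^{-i\psi_0}Z(L)\bigr)=\int_0^L|\beta\psi'|\bigl(\cos(\psi-\psi_0)+\OO(\eps)\bigr)\,\dd t .
\]
As $\beta\not\equiv0$, this forces $\vartheta>\pi/3$. On the set $E=\{t:|\psi-\psi_0|\le\pi/3\}$ we then have $\int_E|\psi'|\ge4\pi/3$. Using $|\psi'|\le2\eps|\beta|$ and the Cauchy--Schwarz inequality,
\[
\int_E|\beta\psi'|\ge\frac1{2\eps}\int_E\psi'^2\ge\frac{(4\pi/3)^2}{2\eps L}\ge1 .
\]
So $E$ contributes at least $1/3$ to the vanishing integral above, while its complement contributes at least $-\OO(\eps)$. This is impossible for small $\eps$. By the mirror symmetry, we may thus assume $\psi(L)=2\pi$.

\smallskip\noindent\emph{Step 3: lower bound.}
Integrating \eqref{E2} and \eqref{E1} gives $\int_0^Lu=2\pi/\eps+\OO(1)$. Since $u\le1$, Lemma \ref{expansion} applies, with $X=0$ and $Z(L)=0$. Adding \eqref{Xa} to $-\lambda$ times the real part of \eqref{Xb}, we get for every $\lambda\in[0,1]$
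\begin{equation}\label{calib}
L-\frac{2\pi}\eps=\int_0^L(1-\tb)(1+\lambda\tb\cos\eps t)\,\dd t+\eps\int_0^L(p_0+\lambda p_1\cos\eps t)\,v\,\dd t+\OO(\eps).
\end{equation}

For the sup-norm, the second term is at least $-\int_0^{2\pi}|p_0+\lambda p_1\cos s|\,\dd s-\OO(\eps)$. For the Euclidean norm, $v^2\le2(1-u)$, so this term is $\OO(\sqrt\eps)$ by the Cauchy--Schwarz inequality.

The first integrand is nonnegative. Since $\int_0^L(1-\tb)=\OO(1)$, there are times $t_1\le\eps^{-1/2}$ and $t_2\ge L-\eps^{-1/2}$ at which $\tb=1-\OO(\sqrt\eps)$. We keep only the intervals $[0,t_1]$ and $[t_2,L]$. There $\cos\eps t=1+\OO(\eps)$, and replacing it by $1$ costs $\OO(\eps)$. From $-(1+\tb)\le\tb'\le1-\tb$ we obtain
\begin{align*}
\int_0^{t_1}(1-\tb)(1+\lambda\tb)\,\dd t&\ge\int_0^{\tb(t_1)}(1+\lambda s)\,\dd s,\\
\int_{t_2}^L(1-\tb)(1+\lambda\tb)\,\dd t&\ge\int_{\tb(L)}^{\tb(t_2)}\frac{(1-s)(1+\lambda s)}{1+s}\,\dd s .
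\end{align*}
As $\tb(L)=\OO(\eps)$, the right-hand sides add up to
\[
2\int_0^1\frac{1+\lambda s}{1+s}\,\dd s+\OO(\sqrt\eps)=2\ln2+2(1-\ln2)\lambda+\OO(\sqrt\eps).
\]
Thus \eqref{calib} yields $L\ge2\pi/\eps+J(\lambda)-\OO(\sqrt\eps)$, and it suffices to maximize over $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{expansion}]
We have $\int_0^L(1-\tb)=\int_0^L(1-u)+\tb(L)=\OO(1)$. The difference $\omega=\tb-\beta$ is $\OO(\eps)$, so $\int_0^L|1-\beta|=\OO(1)$. By \eqref{E2}, $\psi(t)=\eps t+\OO(\eps)$ on $[0,L]$, and in particular $X=\OO(1)$.

By \eqref{E1}, $\omega=\eps p_1v\beta-\omega'+\OO(\eps^2)$. Integrating by parts, we find for $j=0,1$
\begin{equation}\label{omega}
\int_0^L\omega\,e^{ij\eps t}\,\dd t=\eps p_1\int_0^Lv\,e^{ij\eps t}\,\dd t+\OO(\eps).
\end{equation}
Equation \eqref{E2} gives $\psi(L)/\eps=\int_0^L\bigl(\tb-\omega+\eps(p_1-p_0)v\bigr)+\OO(\eps)$. Together with \eqref{omega} for $j=0$, this is \eqref{Xa}.

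Next, rewrite \eqref{E3} as
\[
Z'=\Bigl(1+i\eps\chi_1-(1-\beta)\bigl(1+\OO(\eps)\bigr)+\OO(\eps^2)\Bigr)e^{i\psi}\psi' .
\]
Since $\int_0^Le^{i\psi}\psi'=(e^{i\eps X}-1)/i=\eps X+\OO(\eps^2)$, integration gives
\[
Z(L)=\eps X-\eps\int_0^L\beta(1-\beta)e^{i\eps t}\,\dd t+\OO(\eps^2).
\]
Finally $\beta(1-\beta)=\tb(1-\tb)+\omega-2(1-\tb)\omega-\omega^2$, and the last two terms are $\OO(\eps)$ in $L^1(0,L)$. So \eqref{Xb} follows from \eqref{omega} for $j=1$.
\end{proof}

\subsection{The critical field}

\begin{proof}[Proof of Theorem \ref{th-crit}]
The velocities $\dot\theta$ and $\dot\alpha$ are bounded in $\Omega(\pi/4,\bar\alpha)$. Hence \eqref{exists} implies $T^*(q)>0$ for every subcritical $q$. This covers $q<|\gamma|$ and assertion (i).

Let $q>|\gamma|$ and $T>0$. As in \cite{GP}, we use a path that retraces itself. Prescribe $\dot\alpha=c$ on $[0,T/2]$ and $\dot\alpha=-c$ on $[T/2,T]$, and choose $\Hp$ so that $h=\pm\dot\alpha$, with a fixed sign. Then $\psi$ and $w$ are functions of $\alpha$, so the trajectory is a loop. For at least one of the two signs, $\phi$ is not constant and the loop is regular. As $c\to0$, the field tends uniformly to $(0,-\gamma)$. Lemma \ref{loops}(i) gives $T^*(q)\le T$, so $T^*(q)=0$.

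We turn to (ii). Write $q=(1-\delta)|\gamma|$ and set
\[
\alpha_0=\sqrt{\frac{6\delta}{3\mu-1}},\qquad t_0=\frac{\alpha_0}{|b\gamma|},\qquad \alpha=\alpha_0\beta,\qquad h=\delta\rho .
\]
Time is now measured in units of $t_0$. The equivalent to be proved is $T^*(q)/t_0\to\sqrt{10}$.

Consider $q$-trajectories from $0$ whose rescaled duration $L$ is bounded as $\delta\to0$. By \eqref{N1} and Gronwall's lemma, $\beta=\OO(1)$. By \eqref{N1}, \eqref{N2} and \eqref{g},
\begin{equation}\label{C1}
|\beta'|\le1+\OO(\alpha_0),\qquad \rho\ge1-\beta^2+\OO(\delta).
\end{equation}
Since $h$ is bounded, $\psi=\OO(\alpha_0^2)$. Put $\Psi=\psi/(\Gamma'(0)\alpha_0t_0\delta)$ and $W=w/(k\Gamma'(0)\alpha_0^2t_0\delta)$. Then
\begin{equation}\label{C2}
\Psi'=\beta\rho\,\bigl(1+\OO(\alpha_0^2)\bigr),\qquad
W'=\beta^2\rho\,\bigl(1+\tfrac i2\chi\alpha_0\beta+\OO(\alpha_0^2)\bigr).
\end{equation}

\smallskip\noindent\emph{Step 1: upper bound.}
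Let $B_*=\sqrt{5/2}$ and fix $B>B_*$. We claim that, for $B'>0$ small and $I=[-B',B]$, there is a positive continuous function $n_0$ on $I$ such that
\begin{equation}\label{moments}
\int_Is^j\bigl(1-s^2+n_0(s)\bigr)\,\dd s=0,\qquad j=1,2,3 .
\end{equation}
Indeed, the vectors $(\int_Is^jn)_{j=1,2,3}$, with $n$ positive and continuous, form a convex cone. If the claim fails, separation provides a nonzero polynomial $\Pi$ in the span of $s,s^2,s^3$ such that $\Pi\ge0$ on $I$ and $\int_I\Pi(s)(s^2-1)\,\dd s\le0$. Since $0$ is interior to $I$, $\Pi$ has no linear term. It is thus a nonnegative combination of $s^2(B-s)$ and $s^2(s+B')$. But
\[
\int_0^Bs^2(B-s)(s^2-1)\,\dd s=\frac{B^4}{30}\Bigl(B^2-\frac52\Bigr),\qquad
\int_0^Bs^3(s^2-1)\,\dd s=\frac{B^4}{6}\Bigl(B^2-\frac32\Bigr)
\]
are both positive. By continuity, this is a contradiction for small $B'$.

Fix $c\in(0,1)$. Let $\beta$ go from $0$ to $B$, then to $-B'$, then back to $0$, at speed $c$. This takes the time $L=2(B+B')/c$ and covers $I$ twice. Choose
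\[
\Hp=-\gamma\bigl(1-\delta-\delta\,n(\beta)\bigr),\qquad n(s)=n_0(s)+\zeta_1s+\zeta_2s^2+\zeta_3s^3,
\]
with $\zeta$ in a fixed closed ball about $0$ on which $n>0$. By \eqref{flat}, $\sup_t\|H(t)\|<q$ for small $\delta$. Moreover $\rho=1-\beta^2+n(\beta)+\OO(\delta)$. If $\chi\ne0$, then \eqref{C2} and \eqref{moments} give
\[
\frac c2\Bigl(\Psi(L),\ \Re W(L),\ \frac{2\Im W(L)}{\chi\alpha_0}\Bigr)=\mathcal G\zeta+\OO(\alpha_0),
\]
where $\mathcal G$ is the Gram matrix of $s,s^2,s^3$ in $L^2(I)$. It is invertible, so Brouwer's theorem yields a loop for small $\delta$.

The interval $0<\beta<1/2$ is crossed once in each direction. On both crossings $\dot\psi$ is the same nonvanishing function of $\alpha$, whereas $\dot\alpha$ has opposite values. So $\phi$ cannot be constant on both, and the loop is regular. Apply Lemma \ref{loops}(i), then let $B'\to0$, $B\to B_*$ and $c\to1$. We obtain $\limsup T^*(q)/t_0\le2B_*=\sqrt{10}$.

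If $\chi=0$, take $\zeta_3=0$ and solve only $\Psi(L)=\Re W(L)=0$ in the same way. The trajectory ends at a state $(0,y,0,0)$, and appending its mirror image closes it. In that case $\limsup T^*(q)/t_0\le2\sqrt{10}$.

\smallskip\noindent\emph{Step 2: lower bound.}
By \eqref{exists} and Step 1, it suffices to consider nonconstant $q$-loops of bounded rescaled duration $L$. By the mirror symmetry we may assume $B:=\max\beta=\max|\beta|$. We have $B\ge1-\OO(\delta)$; otherwise $\rho>0$ throughout, and $\Re W(L)>0$. Hence $L\ge2-o(1)$, which completes the two-sided estimate for all values of $\chi$.

Assume now $\chi\ne0$. By \eqref{C1}, $\rho$ is bounded below, so $\Re W(L)=0$ implies $\int_0^L\beta^2|\rho|=\OO(1)$. The real and imaginary parts of $W(L)=0$ then give
\[
\int_0^L\beta^2\rho\,\dd t=\OO(\alpha_0^2),\qquad\int_0^L\beta^3\rho\,\dd t=\OO(\alpha_0).
\]
Since $B-\beta\ge0$, we deduce from \eqref{C1} that
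\[
\int_0^L(B-\beta)\beta^2(1-\beta^2)\,\dd t\le\int_0^L(B-\beta)\beta^2\rho\,\dd t+\OO(\delta)=\OO(\alpha_0).
\]
Take a sequence $\delta\to0$ along which $L$ converges. By the Arzel\`a--Ascoli theorem, a subsequence of the functions $\beta$ converges uniformly to a function that satisfies the hypotheses of the following lemma.

\begin{lem}\label{ten}
Let $\beta:[0,L]\to\RR$ be $1$-Lipschitz, with $\beta(0)=\beta(L)=0$ and $B=\max\beta\ge1$. If $\int_0^L(B-\beta)\beta^2(1-\beta^2)\,\dd t\le0$, then $L\ge\sqrt{10}$.
\end{lem}

Granting the lemma, $\liminf T^*(q)/t_0\ge\sqrt{10}$, and the theorem is proved.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ten}]
Suppose that $L<\sqrt{10}=2B_*$. Since $L\ge2B+2|\min\beta|$, we have $B<B_*$ and $\beta>-1$. Put
\[
f(s)=(B-s)s^2(1-s^2),\qquad f_0=\tfrac14(B-1)^2B^2(B+1).
\]
Then $f+f_0\ge0$ on $[-1,B]$. The function $\beta$ crosses $[0,B]$ twice at speed at most $1$, so $\int_0^L(f(\beta)+f_0)\,\dd t\ge2\int_0^B(f+f_0)\,\dd s$. Therefore
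\[
0\ge\int_0^Lf(\beta)\,\dd t\ge\frac{B^4}{15}(B_*^2-B^2)-2f_0(B_*-B).
\]
Dividing by $B_*-B$ and using $1\le B<B_*<8/5$, we get
\[
1\le\frac{15}2\Bigl(1-\frac1B\Bigr)^2\frac{B+1}{B+B_*}\le\frac{15}{2}\cdot\frac9{64}\cdot\frac56=\frac{225}{256},
\]
which is absurd.
\end{proof}

\section{Conclusion}

Under \eqref{hyp}, the lack of STLC found in \cite{Add} is the small-time trace of an obstruction with no time limit. Under a subcritical field, a nearly straight swimmer cannot reverse along its axis. Under a weak field, the fastest way to return to its starting point, up to $o(1)$, is to make a full revolution.

The function $\sigma\Re w$ is an exact counterpart of the coordinate $\zeta$ of \cite{Add}, which is monotone only in an integrated sense and for short times. The underlying quadratic obstruction goes back to Sussmann \cite{Suss}. It has been developed in \cite{BM} for one control and in \cite{GLMP,Gher} for several; see \cite{Marbach} for a survey and \cite{PBG} for a swimmer with a magnetic head. These results concern small times and, as far as we know, do not give the minimal time of the present system. Describing a swimmer by a one-form and its curvature, as in Lemma \ref{normal}, is a classical idea \cite{SW}, and the role of the full turn is familiar from the Dubins car \cite{Dubins}.

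The alternative in Theorem \ref{th-crit} has a mechanical meaning. The field $(\Hn,\Hp)=(-\kappa\alpha/M_2,-\gamma g(\alpha))$ holds the swimmer at rest with the bend $\alpha$. In case (ii), bends of order $\sqrt{|\gamma|-q}$ can be held with a field of size $q<|\gamma|$, and short loops exploit them. In case (i), no small bend can be held with a field of size at most $|\gamma|$.

We have not computed $T^*$ for intermediate fields, the size of the jump in case (i), or the constant in case (ii) when $\chi=0$. Swimmers with more links are not treated either.

\end{document}
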